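# An Exact Stability Threshold Between Policy Gradients and Soft $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized actor-critic methods combine a policy loss at temperature $\tau$ with a value loss that has coefficient $c$. Schulman, Chen and Abbeel showed that $c=1/\tau$ gives the expected update of soft $Q$-learning, but their experiments use a coefficient 200 times smaller. We determine exactly how far $c$ can be lowered. For $n$-step returns the threshold is $c\tau=\tfrac12\big(1-\sqrt{1-\gamma^{2n}}\big)$, and for any mixture of returns it is given by Szegő's formula from prediction theory. Above the threshold, the optimal solution is locally stable for every smooth, nondegenerate architecture that represents it. Below the threshold, there is an on-policy example with two linear features in which the parameters diverge and the policy converges to the worst possible one, although soft $Q$-learning converges to the optimum from every initialization.

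We also find the return estimators that permit the smallest coefficient. As $\gamma\to1$, the best threshold with at most $n$ steps of lookahead is $1/(n+1)$. With mean lookahead $L$ it is $1/(2L)$, and generalized advantage estimation attains it.

## 1 Introduction

Any pair of a value function and a policy defines a $Q$-function, $Q=V+\tau\log(\pi/\bar\pi)$, where $\bar\pi$ is a reference policy. Schulman, Chen and Abbeel (2017) used this decomposition to show that on-policy soft $Q$-learning is an actor-critic method whose value loss has coefficient $c=1/\tau$. They noted that this is much larger than usual, and ran their comparison with $c=0.5$ and $\tau=0.01$. In terms of the dimensionless quantity $\kappa=c\tau$, their identity concerns $\kappa=1$ and their experiment concerns $\kappa=0.005$.

If the policy and value function have separate parameters, $\kappa$ only sets a learning rate. If they share parameters, it changes the direction of the update. At $\kappa=1$, the update near the optimum is on-policy temporal-difference learning, which is stable whatever the features are. We ask how far this guarantee extends.

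Suppose the target puts weight $w_k$ on the $k$-step return. We show that the guarantee holds above, and fails below,

$$
\kappa_*=1-\exp\left(\frac1{2\pi}\int_0^{2\pi}\log\Big(1-\sum_{k\ge1}w_k\gamma^k\cos k\omega\Big)\,d\omega\right).\tag{1}
$$

This number is always less than $1/2$, and for $n$-step returns it tends to $1/2$ as $\gamma\to1$. So the coefficient given by the equivalence can always be halved, and no larger factor works in general.

Section 2 shows the mechanism in an MDP with two states. Section 3 fixes notation and recalls the equivalence. Sections 4 and 5 prove the two sides of the threshold. Section 6 evaluates (1) and minimizes it over return estimators.

## 2 Two-State Setting

Let the actions be $a=\pm1$, let the state $s$ be the previous action, and let all rewards be zero. With a uniform reference policy, the optimal policy is uniform and $Q_*=0$. Take the one-parameter model $Q_\theta(s,a)=\tau\theta(a+hs)$, for a constant $h$. Its Boltzmann policy and value function are

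$$
\pi_\theta(a\mid s)\propto e^{\theta a},\qquad V_\theta(s)=\tau(\log\cosh\theta+\theta hs).
$$

As we recall in Section 3, the expected one-step actor-critic update is proportional to

$$
\mathbb E\big[(\tau\nabla\log\pi_\theta+\kappa\nabla V_\theta)\,(\gamma V_\theta(s')-Q_\theta(s,a))\big].
$$

Here $s'=a$. At $\theta=0$ the variables $s$ and $a$ are independent uniform signs, so to first order the update is

$$
\tau^2\theta\;\mathbb E\big[(a+\kappa hs)\,((\gamma h-1)a-hs)\big]
=\tau^2\theta\,\big(\underbrace{\gamma h}_{\text{bootstrap}}-\underbrace{1}_{\text{entropy}}-\underbrace{\kappa h^2}_{\text{value loss}}\big).
$$

The first term is a feedback loop. Increasing $\theta$ makes the critic overvalue the state that follows $a=+1$. The actor then favors that action, and does so by increasing $\theta$ again. With $h=2/\gamma$, the three terms sum to $1-4\kappa/\gamma^2$, so the optimum repels whenever $\kappa<\gamma^2/4$.

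A critic that depends on several past actions can create a stronger loop. We will see that the strongest one solves a linear prediction problem, and that no other MDP or architecture is worse.

## 3 Entropy-Regularized Actor-Critic

### 3.1 Policies and Value Functions

Consider a finite MDP with rewards $r(s,a)$, discount $\gamma\in(0,1)$ and temperature $\tau>0$. The reference policy $\bar\pi$ has full support, and we assume that its state chain is irreducible. For a twice continuously differentiable parameterization $Q_\theta$, define $V_\theta$ and $\pi_\theta$ by

$$
V_\theta(s)=\tau\log\mathbb E_{a\sim\bar\pi}\big[e^{Q_\theta(s,a)/\tau}\big],\qquad
Q_\theta=V_\theta+\tau\log(\pi_\theta/\bar\pi).\tag{2}
$$

Every smooth model with a value output and a softmax policy output has this form. We write $Q_*,V_*,\pi_*$ for the optimal solution, which satisfies (2) and $Q_*(s,a)=r(s,a)+\gamma\mathbb E[V_*(s')]$. We will need two divergences:

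$$
\mathrm{KL}(s)=D_{\rm KL}[\pi_\theta\,\|\,\bar\pi](s),\qquad K(s)=D_{\rm KL}[\pi_\theta\,\|\,\pi_*](s).
$$

### 3.2 The Update

Fix weights $w_k\ge0$ with $\sum_{k\ge1}w_k=1$. The target and the advantage estimate are

$$
y=\sum_kw_k\Big(r_0+\sum_{j=1}^{k-1}\gamma^j\big(r_j-\tau\mathrm{KL}(s_j)\big)+\gamma^kV_\theta(s_k)\Big),\qquad
\Delta=y-\tau\mathrm{KL}(s_0)-V_\theta(s_0).
$$

Expectations are over a stationary trajectory of $\pi_\theta$, and functions without arguments are evaluated at time $0$. The expected actor-critic update, multiplied by $\tau$, is

$$
F(\theta)=\tau\,\mathbb E\big[\underbrace{\nabla\log\pi_\theta\,\Delta-\tau\nabla\mathrm{KL}}_{\text{policy}}+\underbrace{c\,\nabla V_\theta\,\Delta}_{\text{value}}\big].\tag{3}
$$

With $\kappa=c\tau$, it can also be written as

$$
F(\theta)=\mathbb E\big[(\tau\nabla\log\pi_\theta+\kappa\nabla V_\theta)(y-Q_\theta)\big].\tag{4}
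$$

Indeed, $y-Q_\theta-\Delta=\tau\mathrm{KL}-\tau\log(\pi_\theta/\bar\pi)$. Given $s_0$, this difference has mean zero, and its product with $\nabla\log\pi_\theta$ has mean $-\tau\nabla\mathrm{KL}$. At $\kappa=1$, the first factor in (4) is $\nabla Q_\theta$, which is the equivalence of Schulman et al. (2017).

We study the flow $\dot\theta=F(\theta)$, and treat sampled updates in Section 5.4. Throughout,

$$
f_k=w_k\gamma^k,\qquad f(t)=\sum_kf_kt^k,\qquad\rho=1-f(1)>0,\qquad\phi(\omega)=1-\sum_kf_k\cos k\omega\ge\rho.
$$

### 3.3 The Bellman Error

The optimality equations give

$$
\mathbb E[r_j-\tau\mathrm{KL}(s_j)\mid s_j]=V_*(s_j)-\gamma\mathbb E[V_*(s_{j+1})\mid s_j]-\tau K(s_j).
$$

Substituting this into $y$ and telescoping, we get

$$
\mathbb E[y-Q_\theta\mid s_0,a_0]
=\mathbb E\Big[-(Q_\theta-Q_*)+\sum_kf_k(V_\theta-V_*)(s_k)-\tau\sum_kw_k\sum_{j=1}^{k-1}\gamma^jK(s_j)\;\Big|\;s_0,a_0\Big].\tag{5}
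$$

In particular, $F(\theta)=0$ whenever $Q_\theta=Q_*$, for every $\kappa$.

## 4 The Optimum Is Stable Above the Threshold

This section proves the following statement.

> **Theorem 1.** Let $\kappa>\kappa_*$. For any MDP and parameterization as in Section 3, suppose that $Q_{\theta_*}=Q_*$ and that the Jacobian of $\theta\mapsto Q_\theta$ has constant rank near $\theta_*$. Then the flow started sufficiently near $\theta_*$ stays near it, and converges exponentially fast to a parameter with $Q_\theta=Q_*$.

The rank condition holds for every linear model. It also holds for a nonlinear model whose Jacobian has full row rank or full column rank at $\theta_*$.

### 4.1 A Variational Formula

For a real square-summable sequence $h=(h_1,h_2,\dots)$, define

$$
f\cdot h=\sum_kf_kh_k,\qquad\mathcal E(h)=\sum_jh_j^2-\sum_kf_k\sum_jh_jh_{j+k}.
$$

Parseval's identity gives

$$
\frac1{2\pi}\int_0^{2\pi}\Big|1+\sum_{j\ge1}h_je^{ij\omega}\Big|^2\phi(\omega)\,d\omega=1-f\cdot h+\mathcal E(h).\tag{6}
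$$

Szegő's theorem (Grenander and Szegő, 1958) states that, for a positive continuous $\phi$, the infimum of the left side over finitely supported $h$ is $\exp\big(\frac1{2\pi}\int\log\phi\big)$. Real coefficients suffice because $\phi$ is even. Therefore

$$
\kappa_*=\sup_h\,\{f\cdot h-\mathcal E(h)\}.\tag{7}
$$

By continuity, the supremum is the same over all square-summable $h$. We may also restrict it to $h\ge0$, since replacing each $h_j$ by $|h_j|$ cannot decrease the objective. Applying (7) to $th$ and optimizing over $t\in\mathbb R$ gives

$$
(f\cdot h)^2\le4\kappa_*\,\mathcal E(h).\tag{8}
$$

### 4.2 Linearization

Let $J$ be the Jacobian of $F$ at a parameter that represents $Q_*$. For a direction $\xi$, define the random variables

$$
u=\tau\,\xi\cdot\nabla\log\pi_\theta(a_0\mid s_0),\qquad v=\xi\cdot\nabla V_\theta(s_0),
$$

so that $u+v=\xi\cdot\nabla Q_\theta$. We regard them as elements of the $L^2$ space of the two-sided stationary trajectory of $\pi_*$. Let $S$ be the unitary operator that advances time by one step. The score has mean zero given $s_0$ and the past, so

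$$
\langle u,S^ju\rangle=0\quad(j\ne0),\qquad\langle u,S^jv\rangle=0\quad(j\le0).\tag{9}
$$

Now differentiate (4), using (5). Every term inside the expectation in (5) vanishes at the optimum. Hence the derivatives of the sampling distribution and of the first factor in (4) contribute nothing. The gradient of $K$ also vanishes, since $K$ is minimized there. What remains is

$$
-\xi^\top J\xi=\langle u+\kappa v,\;u+v-f(S)v\rangle
=\|u\|^2-\langle u,f(S)v\rangle+\kappa\,\mathcal D(v),\tag{10}
$$

where $\mathcal D(v)=\langle v,(I-f(S))v\rangle\ge\rho\|v\|^2$. These are the entropy, bootstrap and value-loss terms of Section 2.

### 4.3 Bounding the Bootstrap Term

We claim that

$$
\langle u,f(S)v\rangle^2\le4\kappa_*\,\|u\|^2\,\mathcal D(v).\tag{11}
$$

We may assume $\|u\|=1$. By (9), the vectors $e_j=S^{-j}u$, $j\in\mathbb Z$, are orthonormal, and the coefficients $h_j=\langle e_j,v\rangle$ vanish for $j\le0$. So we can write

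$$
v=\sum_{j\ge1}h_je_j+v^\perp,
$$

where $v^\perp$ is orthogonal to every $e_j$. Since $Se_j=e_{j-1}$ and $S$ is unitary, $S$ preserves both the closed span of the $e_j$ and its orthogonal complement. Consequently

$$
\langle u,f(S)v\rangle=f\cdot h,\qquad\mathcal D(v)=\mathcal E(h)+\mathcal D(v^\perp)\ge\mathcal E(h),
$$

and (11) follows from (8).

Thus only the part of the critic's error that is a linear function of past scores can drive the feedback loop. The rest adds damping.

### 4.4 Convergence

By (11) and the arithmetic-geometric mean inequality, the bootstrap term is at most $\sqrt{\kappa_*/\kappa}\,\big(\|u\|^2+\kappa\mathcal D(v)\big)$. Therefore

$$
-\xi^\top J\xi\ge\Big(1-\sqrt{\kappa_*/\kappa}\Big)\big(\|u\|^2+\kappa\rho\|v\|^2\big).\tag{12}
$$

By the constant rank theorem, $M=\{\theta:Q_\theta=Q_*\}$ is a manifold near $\theta_*$, and its tangent space is the kernel of the Jacobian of $Q_\theta$. Given $\theta$ near $\theta_*$, let $\bar\theta$ be a closest point of $M$ and put $\xi=\theta-\bar\theta$. Then $\xi$ is orthogonal to that kernel at $\bar\theta$.

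The nonzero singular values of the Jacobian are bounded below near $\theta_*$, and every state-action pair has positive stationary probability. So $\|u\|^2+\|v\|^2=\mathbb E[(\xi\cdot\nabla Q_{\bar\theta})^2]$ is at least a fixed positive multiple of $|\xi|^2$. Also, $F(\theta)=J\xi+O(|\xi|^2)$ uniformly, with $J$ evaluated at $\bar\theta$. By (12), there are constants $\epsilon,C>0$ such that, in a neighborhood of $\theta_*$,

$$
\xi\cdot F(\theta)\le-\epsilon|\xi|^2,\qquad|F(\theta)|\le C|\xi|.
$$

While the flow is in this neighborhood, its distance to $M$ decays at least as fast as $e^{-\epsilon t}$. Its length is then at most $C/\epsilon$ times the initial distance. A trajectory that starts close enough therefore never leaves, and converges exponentially to a point of $M$. ∎

## 5 Below the Threshold, the Worst Policy Can Be Learned

We now show that $\kappa_*$ cannot be lowered, even for linear models, and that the failure is global.

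> **Theorem 2.** Fix $\gamma$, $\tau$, $w$ and $0<\kappa<\kappa_*$. There is a deterministic two-action MDP and a model linear in $\theta=(z,b)$, representing $Q_*$ at a point $(z_*,b_*)$ with $z_*=1/\tau$, with the following properties.
>
> **(a)** From every initial point with $z\ne z_*$, the flow has $|z|\to\infty$. If initially $z<z_*$, the policy converges to one that minimizes both the return and the entropy-augmented return over all policies.
>
> **(b)** If $\kappa$ is replaced by any value above $\kappa_*$, the flow converges to $(z_*,b_*)$ from every initial point.
>
> **(c)** Let $\theta_{i+1}=\theta_i+\alpha_i\hat g_i$, where $\hat g_i$ is the single-sample version of (3) or (4), computed from a fresh stationary trajectory of $\pi_{\theta_i}$. Suppose $z_0<z_*$, and let the stepsizes be deterministic and positive with $\sum\alpha_i=\infty$. Then the conclusion of (a) holds with probability at least $1-C\sum\alpha_i^2$, where $C$ does not depend on the stepsizes.

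The half-plane $z<z_*$ contains the zero initialization, as well as points arbitrarily close to the optimum.

### 5.1 The Construction

By (7), there is a sequence $h^\circ\ge0$, supported on some $\{1,\dots,N\}$, with $f\cdot h^\circ-\mathcal E(h^\circ)>\kappa$. Put $h=h^\circ/\kappa$ and $H=\sum_jh_j$. Then

$$
\Lambda:=f\cdot h-1-\kappa\,\mathcal E(h)>0.\tag{13}
$$

If we keep this $h$ and vary $\kappa$, then (7) applied to $\kappa h$ gives $\Lambda\le\kappa_*/\kappa-1$. So $\Lambda<0$ in part (b).

The actions are $a\in\{0,1\}$ and $\bar\pi$ is uniform. The state lists the last $N$ actions: $s_t=(a_{t-1},\dots,a_{t-N})$. Let $p_*=1/(1+e^{-1/\tau})$, and define

$$
\psi(s_t)=\sum_jh_j(a_{t-j}-p_*),\qquad r(s,a)=a+\psi(s)-\gamma\psi(s'),
$$

$$
Q_\theta(s,a)=\tau\big[z\,(a-p_*+\psi(s))+b\big].
$$

The discounted return telescopes to $\psi(s_0)+\sum_t\gamma^ta_t$. Always choosing $a=0$ minimizes it, and also incurs the largest possible KL penalty.

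Substitution in the optimality equations shows that

$$
Q_*(s,a)=a+\psi(s)+\frac{\gamma\tau}{1-\gamma}\log\frac{1+e^{1/\tau}}2.
$$

This is $Q_\theta$ for $z_*=1/\tau$ and a suitable $b_*$.

### 5.2 The Expected Update

Under $\pi_\theta$, the actions are independent with mean $p=1/(1+e^{-z})$ and variance $\sigma^2=p(1-p)$. Write

$$
x=z-z_*,\qquad\beta=b-b_*,\qquad d=(1+H)(p-p_*),\qquad\tilde\psi_t=\sum_jh_j(a_{t-j}-p).
$$

The divergence $K$ is the same in every state, and $dK/dz=x\sigma^2$. By (2), $V_\theta-V_*=\mathbb E_{a\sim\pi_\theta}[Q_\theta-Q_*]-\tau K$. Hence

$$
\begin{aligned}
(Q_\theta-Q_*)(s_0,a_0)&=\tau\big[x(a_0-p+\tilde\psi_0+d)+\beta\big],\\
(V_\theta-V_*)(s_k)&=\tau\big[x(\tilde\psi_k+d)+\beta-K\big].
\end{aligned}
$$

We substitute these into (5). The coefficient of $-\tau K$ is $f(1)+\frac{\gamma-f(1)}{1-\gamma}=\frac{\gamma\rho}{1-\gamma}$, so the expression inside the expectation becomes

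$$
-\tau x\Big(a_0-p+\tilde\psi_0-\sum_kf_k\tilde\psi_k\Big)-\tau\rho\,m,
\qquad\text{where}\quad m=\beta+B(z),\quad B(z)=xd+\frac{\gamma K}{1-\gamma}.
$$

The first factor in (4) is the vector $\tau\big(a_0-p+\kappa(\tilde\psi_0+d),\;\kappa\big)$. By independence of the actions, for $k\ge0$ and with $h_0=0$,

$$
\mathbb E[(a_0-p)\tilde\psi_k]=\sigma^2h_k,\qquad\mathbb E[\tilde\psi_0\tilde\psi_k]=\sigma^2\sum_jh_jh_{j+k}.
$$

Multiplying out, and absorbing the common factor $\tau^2$ into the unit of time, we obtain the exact equations

$$
\dot z=\Lambda x\sigma^2-\kappa\rho\,d\,m,\qquad\dot\beta=-\kappa\rho\,m.\tag{14}
$$

### 5.3 A Monotone Quantity

The derivative $B'=d+\big(H+\frac1{1-\gamma}\big)x\sigma^2$ is bounded and, like $d$, has the sign of $x$. From (14),

$$
\dot m=-A(z)\,m+D(z),\qquad A=\kappa\rho(1+B'd)\ge\kappa\rho,\qquad D=\Lambda B'x\sigma^2.\tag{15}
$$

Both $A$ and $D$ are bounded. So $m$ stays bounded, and the flow exists for all positive time.

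The line $z=z_*$ is invariant, and on it $\dot\beta=-\kappa\rho\beta$. Any other trajectory stays on one side of this line. On that side, let $U$ be an antiderivative of $1/d(z)$, and set

$$
\Phi(z)=U(z)+B(z),\qquad W=U(z)-\beta=\Phi(z)-m.
$$

The function $\Phi$ increases strictly with $|x|$. It tends to $-\infty$ as $x\to0$, because $d$ has a simple zero there. It tends to $+\infty$ as $|x|\to\infty$, because $d$ is bounded. When we differentiate $W$, the terms containing $m$ cancel:

$$
\dot W=\frac{\dot z}{d}-\dot\beta=\Lambda\,g(z),\qquad g(z)=\frac{x\sigma^2}{d}>0.\tag{16}
$$

So $W$ is monotone. If it had a finite limit, $\Phi(z)=W+m$ would be bounded. Then $z$ would stay in a compact set on which $g$ has a positive lower bound, contradicting (16).

If $\Lambda>0$, it follows that $\Phi(z)\to+\infty$, so $|x|\to\infty$. On the side $z<z_*$ this means $p\to0$, which proves (a).

If $\Lambda<0$, it follows that $\Phi(z)\to-\infty$, so $x\to0$. Then $m\to0$ by (15), and $\beta=m-B(z)\to0$. This proves (b).

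### 5.4 Sampled Updates

We absorb $\tau^2$ into the stepsizes, so that the mean of $\hat g_i$ is the vector field (14). The constant $C$ may change from line to line.

First we bound the noise. The error $y-Q_\theta$ has mean $-\tau\rho m$. It is an affine function of the independent actions, and its coefficients have absolute sum at most $C(1+|z|)$. Its variance is therefore at most $C(1+z^2)\sigma^2$, which is bounded in $z$. The first factor in (4) is also bounded, so

$$
\mathbb E\big[|\hat g_i|^2\mid\theta_i\big]\le C(1+m_i^2).\tag{17}
$$

The same bound holds for (3), because $\Delta=y-Q_\theta+\tau z(a_0-p)$ and $\nabla\mathrm{KL}=(z\sigma^2,0)$.

Let $R=|m_0|+\sup|D|/(\kappa\rho)+2$, and choose $\bar z\in(z_0,z_*)$ with $\Phi(\bar z)<W_0-1-R$. To the right of $\bar z$, replace $\Phi$ by its tangent line, and keep the definition $W=\Phi-m$. Now $\Phi$ is decreasing on all of $\mathbb R$, and both $m$ and $W$ have bounded, Lipschitz gradients on $\mathbb R^2$.

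Let $T$ be the first index with $|m_i|>R$ or $z_i\ge\bar z$. For $i<T$, Taylor's theorem gives

$$
m_{i+1}=m_i+\alpha_i(-A_im_i+D_i)+\varepsilon_i,\qquad W_{i+1}=W_i+\alpha_i\Lambda g(z_i)+\varepsilon_i'.
$$

Set both errors to zero for $i\ge T$. By (17), each error is a martingale difference of variance at most $C\alpha_i^2$, plus a remainder of expected absolute value at most $C\alpha_i^2$. By Doob's and Markov's inequalities, with probability at least $1-C\sum\alpha_i^2$, all partial sums of both error sequences lie in $[-1,1]$. We work on this event. After enlarging $C$, we may assume $\alpha_i\sup A\le1$, since otherwise the claimed bound is vacuous.

With $E_i=\sum_{j<i}\varepsilon_j$, the first recursion reads

$$
m_{i+1}-E_{i+1}=(1-\alpha_iA_i)(m_i-E_i)+\alpha_iA_i\,(D_i/A_i-E_i).
$$

This is a convex combination, so $|m_i|\le R$ for every finite $i\le T$. The second recursion then gives

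$$
\Big|\Phi(z_i)-W_0-\Lambda\sum_{j<i}\alpha_jg(z_j)\Big|\le1+R.\tag{18}
$$

In particular $\Phi(z_i)>\Phi(\bar z)$, so $z_i<\bar z$. Neither stopping condition can occur, and $T=\infty$.

If the series in (18) converged, $z_i$ would stay in a compact subset of $(-\infty,\bar z]$. There $g$ has a positive lower bound, so convergence would contradict $\sum\alpha_j=\infty$. Hence the series diverges, and $z_i\to-\infty$. This proves (c). ∎

### 5.5 Two Variations

The instability does not come from a lack of capacity. Add $\delta$ times a freely trainable table to $Q_\theta$, so that the model represents every $Q$-function. The Jacobian of $F$ at the optimum is continuous in $\delta$, and by (14) it has a positive eigenvalue at $\delta=0$. The optimum therefore remains unstable for small $\delta>0$.

Nor does it help to omit the KL terms from the returns, as A3C does. In our example the KL is the same in every state, so this change only adds a function of $z$ to $m$ in (14). Equation (16) still holds for $W=U-\beta$. On a bounded trajectory with $z\ne z_*$, the inequality $W\ge W_0$ would keep $z$ away from $z_*$, and (16) would force $W\to\infty$, a contradiction. So the parameters are again unbounded.

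## 6 Choosing the Return Estimator

### 6.1 Standard Estimators

We use the identity $\frac1{2\pi}\int_0^{2\pi}\log(a-b\cos k\omega)\,d\omega=\log\frac{a+\sqrt{a^2-b^2}}2$, valid for $a>|b|$. For $n$-step returns, it gives

$$
\kappa_*=\frac{1-\sqrt{1-\gamma^{2n}}}2.
$$

In general $\phi=\sum_kw_k(1-\gamma^k\cos k\omega)$. By concavity of the logarithm, every mixture has $\kappa_*\le\frac12\big(1-\sqrt{1-\gamma^2}\big)<\frac12$.

Generalized advantage estimation (GAE; Schulman et al., 2016) has $w_k=(1-\lambda)\lambda^{k-1}$, and

$$
\phi(\omega)=\frac{1+\gamma^2\lambda-\gamma(1+\lambda)\cos\omega}{|1-\gamma\lambda e^{i\omega}|^2}.
$$

The logarithm of the denominator integrates to zero, so

$$
\kappa_*=\frac{1-\gamma^2\lambda-\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}2.\tag{19}
$$

### 6.2 Optimal Estimators

As $\gamma\to1$, every pure $n$-step return has threshold $1/2$, whereas (19) tends to $(1-\lambda)/2$. Mixing returns therefore helps, and we can say by exactly how much.

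> **Theorem 3.** **(a)** If $w$ is supported on $\{1,\dots,n\}$, then
> $$\kappa_*\ge\left(\frac{\sqrt{n+\gamma^n}-\sqrt{n(1-\gamma^n)}}{n+1}\right)^2.$$
> The weights $w_k=\frac{2k}{n(n+1)}$ give $\kappa_*\le\frac1{n+1}$. Hence the smallest threshold in this class tends to $\frac1{n+1}$ as $\gamma\to1$.
>
> **(b)** For $L\ge1$, the infimum of $\kappa_*$ over weights with $\sum_kkw_k\le L$ tends to $\frac1{2L}$ as $\gamma\to1$. GAE with $\lambda=1-1/L$ attains this limit.

For the lower bound in (a), $\phi$ is a strictly positive, even trigonometric polynomial of degree at most $n$. By the Fejér–Riesz theorem, $\phi=|q(e^{i\omega})|^2$ for a real polynomial $q(t)=\sum_{j=0}^nq_jt^j$ with no zeros in the closed unit disc. Then

$$
\begin{aligned}
q_0^2&=1-\kappa_*&&\text{by the mean value property of }\log|q|,\\
\textstyle\sum_{j=0}^nq_j^2&=1&&\text{because }\phi\text{ has mean }1,\\
q(1)^2&\le1-\gamma^n&&\text{because }\phi(0)=1-f(1).
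\end{aligned}
$$

Since $q_0=q(1)-\sum_{j\ge1}q_j$, the Cauchy–Schwarz inequality gives

$$
\sqrt{1-\kappa_*}-\sqrt{n\kappa_*}\le\sqrt{1-\gamma^n}.
$$

The left side decreases in $\kappa_*$, and equality holds at the stated bound.

For the upper bound in (a), the weights $w_k=\frac{2k}{n(n+1)}$ satisfy

$$
1-\sum_kw_k\cos k\omega=\frac n{n+1}\Big|1-\frac1n\sum_{j=1}^ne^{ij\omega}\Big|^2.
$$

For finitely supported $h\ge0$, replacing $f_k$ by $w_k\ge f_k$ can only decrease (6). After this replacement, (6) is $\frac n{n+1}$ times the squared norm of a polynomial with constant coefficient $1$, so it is at least $\frac n{n+1}$. By (7), $\kappa_*\le\frac1{n+1}$.

For (b), apply (8) to $h_j=\eta^j$ with $0<\eta<1$. This gives

$$
\kappa_*\ge\frac{1-\eta^2}{4\eta^2}\cdot\frac{f(\eta)^2}{1-f(\eta)}
\ge\frac{1-\eta^2}{4\eta^2}\cdot\frac{(\gamma\eta)^{2L}}{1-(\gamma\eta)^L},
$$

where the second step uses Jensen's inequality, $f(\eta)\ge(\gamma\eta)^L$. The last expression does not depend on $w$. Letting $\gamma\to1$ and then $\eta\to1$ gives $\frac1{2L}$. Equation (19) supplies the matching upper bound. ∎

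### 6.3 Numerical Values

The table evaluates these formulas at $\tau=0.01$ and $\gamma=0.99$.

| Target | Threshold on $c$ |
|---|---|
| 1-step return | $42.9$ |
| 5-step return | $34.5$ |
| Best mixture of 1- to 5-step returns | between $10.5$ and $16.7$ |
| GAE with $\lambda=0.95$ | $1.05$ |

Soft $Q$-learning has $c=100$, which is above every entry. The customary $c=0.5$ is below every entry.

At that setting, a very small example is enough. Five-step A2C rollouts weight the 1- to 5-step returns equally, so $f_1=\gamma/5$. Taking $N=1$ and $h_1=2/f_1$ in (13) gives $\Lambda=1-4\kappa/f_1^2\approx0.49$. The divergence in Theorem 2 then occurs with two states, two actions and two parameters.

## 7 Related Work

Four lines of work are closest to ours.

- **The equivalence.** The passage from (3) to (4) is the calculation of Schulman et al. (2017), which sharpens a connection found by O'Donoghue et al. (2016). Schulman et al. examine the coefficient $c$ experimentally and give no stability analysis.

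- **Stability of value learning.** Tsitsiklis and Van Roy (1997) established convergence of on-policy linear temporal-difference learning, and the bound $\mathcal D(v)\ge\rho\|v\|^2$ is their argument. Van der Laan and Kallus (2026) observe that the soft Bellman operator linearizes to policy evaluation at the optimum, and deduce local contraction of occupancy-weighted soft fitted $Q$-iteration. The case $\kappa=1$ of Theorem 1 is essentially these two ideas. Our contribution is the inequality (11), which covers the whole range $\kappa>\kappa_*$, together with its sharpness. Mehta and Meyn (2026) show that linear $Q$-learning can have several equilibria even when $Q_*$ is representable, which is one reason to state the general guarantee locally.

- **Divergence and shared parameters.** Classical divergence examples use off-policy data (Baird, 1995), a nonlinear model (Tsitsiklis and Van Roy, 1997), or greedy policies (Fairbank and Alonso, 2012). Convergence analyses such as Konda and Tsitsiklis (2000) and Labbi et al. (2026) give the actor and critic separate parameters. Cobbe et al. (2021) study interference in shared networks empirically. We know of no earlier exact threshold on the value-loss coefficient.

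- **Mixtures of returns.** GAE was introduced to trade bias against variance, and Daley, White and Machado (2024) study the variance reduction obtained by averaging $n$-step returns. Theorem 3 gives a different reason to average, which applies to the expected update itself. Its tools, the theorems of Szegő and Fejér–Riesz, are classical. The projection in Section 4.3 is modeled on the Wold decomposition of a stationary process.

## 8 Conclusion

An entropy-regularized actor-critic method keeps the architecture-independent local stability of soft $Q$-learning when $c\tau>\kappa_*$. When $c\tau<\kappa_*$, it can learn the worst policy in a problem that soft $Q$-learning solves. For any fixed return estimator, the scaling $c\propto1/\tau$ given by the equivalence is therefore necessary for this guarantee.

These results concern small gradient steps and the worst case over MDPs and architectures. They do not predict failure for a particular network, and they do not conflict with the instability that Schulman et al. observed at $c=100$ with practical stepsizes on Atari. We have not treated adaptive optimizers or the boundary case $\kappa=\kappa_*$.
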